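\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}

\title{Certifying with Scalars:\\
A Short Proof of the Baseline-Relative PAC-Bayes--MMD Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radial paired certificate of Ariq, Ahmad, Parekh, and Chowdhury bounds the
target excess risk of an adapted predictor over a fixed baseline. Its proof
imports Maurer's PAC-Bayes-kl theorem and a norm concentration inequality for
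kernel mean embeddings. We give a short proof that imports neither. Norm
concentration is unnecessary: the certificate needs only an upper confidence
bound on the population MMD, and a single nonrandom test function supplies one.
The PAC-Bayes factor $2\sqrt n$ follows, for every $n\geq1$, by integrating the
derivative of one random polynomial. This replaces the reduction to Bernoulli
variables, Stirling's formula, and the numerical check of small samples. The
theorem is recovered with all its constants and quantifiers, and also holds with
a smaller MMD radius. A separate short argument covers the direction-sensitive
certificate.
\end{abstract}

\section{Introduction}
A test-time update is worth deploying only if it improves on the model it
replaces. \citet{ariq2026} therefore bound the contrast
\begin{equation}
 D_P(\rho,h_0)=R_P(\rho)-R_P(h_0)
\end{equation}
between a posterior $\rho$ and a baseline $h_0$ under the target law. Their main
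result (Theorem~1 there) joins a one-line deterministic decomposition to two
probabilistic facts, both used without proof. One is the PAC-Bayes-kl theorem of
\citet{maurer2004}. The other bounds the RKHS norm of the error of an empirical
mean embedding, and is normally derived from McDiarmid's inequality
\citep{tolstikhin2017}. Nearly all the work in a complete proof lies in these two
facts, so they are what we simplify.

This note provides: (i) a reduction of the maximum mean discrepancy (MMD) term to
two scalar averages, which removes the second fact from the proof; (ii) a direct
calculus proof of the moment bound behind the first; and (iii) a brief supplement
for the direction-sensitive certificate. The complete proof of the theorem is
Appendix~\ref{app:radial}. It assumes only calculus, Tonelli's theorem, and the
inequalities of Jensen, Markov, and Cauchy--Schwarz. The certificates themselves
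and the constant $2\sqrt n$ are not new; Section~\ref{sec:related} identifies the
ideas we borrow.

\section{Setting and Credal Sets}
The setting is that of \citet{ariq2026}, with lighter notation. The source and
target laws on $\mathcal X\times\mathcal Y$ are $P_s$ and $P_t$, the loss $\ell$
takes values in $[0,1]$, and $R_P(\rho)=\E_{h\sim\rho}\E_P\,\ell(h,X,Y)$. The
baseline $h_0$, the prior $\pi$, and kernels $k_1,\ldots,k_J$ with
$k_j(x,x)\leq\kappa_j^2$, $\kappa_j>0$, are nonrandom. If an independent pilot
chose them, we condition on it. The loss and kernels are jointly measurable.

We observe $n$ i.i.d.\ labeled points from $P_s$, $m$ i.i.d.\ inputs from $P_s^X$,
and $r$ i.i.d.\ inputs from $P_t^X$, where $n,m,r\geq1$. The three samples need
not be independent of one another. Write $\E_s,\E_t$ for expectations under the
input marginals and $\widehat\E_s,\widehat\E_t$ for averages over the input samples.

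Put $\ell_h^\Delta(x,y)=\ell(h,x,y)-\ell(h_0,x,y)\in[-1,1]$. For a law $Q$ with
label conditional $Q(\cdot\mid x)$, let
\begin{equation}
 f_{Q,\rho}(x)=\E_{h\sim\rho}\E_{Y\sim Q(\cdot\mid x)}\,\ell_h^\Delta(x,Y),
 \qquad\text{so that}\qquad D_Q(\rho,h_0)=\E_{Q^X}f_{Q,\rho}.
\end{equation}
A version $p_s(\cdot\mid x)$ of the source conditional is fixed on all of
$\mathcal X$, and $f_\rho$ denotes the corresponding $f_{P_s,\rho}$. Conditional
shift enters through any number
$\nu_\rho\geq\E_t|f_{P_t,\rho}-f_\rho|$.

In the RKHS $\cH_j$ of $k_j$, an input law $P$ has a mean embedding $\mu_P$, and
\begin{equation}
 \E_Pg=\langle g,\mu_P\rangle,\qquad |g(x)|\leq\kappa_j\|g\|,\qquad
 \|\mu_P\|\leq\kappa_j\qquad(g\in\cH_j).
\end{equation}
Thus $\MMD_j(P,P')=\|\mu_P-\mu_{P'}\|\leq2\kappa_j$. We suppress $j$ in the
population embeddings $\mu_s,\mu_t$ and the empirical embeddings
$\widehat\mu_s,\widehat\mu_t$. With $\TV(P,P')=\sup_A|P(A)-P'(A)|$, the credal set is
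\begin{equation}
 \mathcal C^j_{\varepsilon,\eta}=\bigl\{Q:\ \MMD_j(P_s^X,Q^X)\leq\varepsilon,\quad
 \E_{Q^X}\TV\bigl(Q(\cdot\mid X),p_s(\cdot\mid X)\bigr)\leq\eta\bigr\}.
\end{equation}

\section{Paired Certificates from Scalar Bounds}
A pair $(\rho,j)$ is \emph{eligible} if it satisfies the following condition. All
quantities in it may depend on the data.

\begin{assumption}[RKHS approximation up to a constant]
\label{ass:rkhs}
There is a decomposition $f_\rho=c_{\rho,j}+g_{\rho,j}+e_{\rho,j}$ with
$c_{\rho,j}$ constant, $\|g_{\rho,j}\|_{\cH_j}\leq B_{\rho,j}$, and
$\sup_x|e_{\rho,j}(x)|\leq a_{\rho,j}$.
\end{assumption}

Fix $\delta_\Delta,\delta_m\in(0,1)$. Let
$\kl(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and
$p_+(q,C)=\sup\{p\in[0,1]:\kl(q\|p)\leq C\}$. Let $q_h$ be the average of
$z_h=(1+\ell_h^\Delta)/2\in[0,1]$ over the labeled sample, and let
$q_\rho=\E_{h\sim\rho}q_h$. The source term is
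\begin{equation}
 S_\rho^+=2p_+(q_\rho,C_\rho)-1,\qquad
 C_\rho=\frac{\KL(\rho\|\pi)+\log(2\sqrt n/\delta_\Delta)}{n}.
\end{equation}
For the shift term, put $\widehat d_j=\|\widehat\mu_t-\widehat\mu_s\|$,
$\tau=\sqrt{2\log(2J/\delta_m)}$, and
\begin{equation}
 b_j=\kappa_j(1+\tau)(m^{-1/2}+r^{-1/2}),\qquad
 b_j^\circ=\kappa_j\tau\,(m^{-1/2}+r^{-1/2}).
\end{equation}
The radius used by \citet{ariq2026} is $b_j$. Apart from its last sentence, the
next statement is their Theorem~1.

\begin{theorem}[Radial paired certificate]
\label{thm:main}
There is an event of probability at least $1-\delta_\Delta-\delta_m$ on which
all eligible $(\rho,j)$ and all $\varepsilon,\eta\geq0$ satisfy
\begin{align}
 D_{P_t}(\rho,h_0)&\leq S_\rho^++B_{\rho,j}\min\{2\kappa_j,\widehat d_j+b_j\}
   +2a_{\rho,j}+\nu_\rho,\label{eq:radial}\\
 \sup_{Q\in\mathcal C^j_{\varepsilon,\eta}}D_Q(\rho,h_0)
   &\leq S_\rho^++B_{\rho,j}\,\varepsilon+2a_{\rho,j}+2\eta.\label{eq:robust}
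\end{align}
This remains true with the smaller radius $b_j^\circ$ in place of $b_j$.
\end{theorem}

Two lemmas carry the proof. The first is Maurer's moment bound.

\begin{lemma}[Exponential moment]
\label{lem:moment}
If $q$ is the average of $n\geq1$ i.i.d.\ variables $Z_i\in[0,1]$ with mean $p$,
then $\E e^{n\kl(q\|p)}\leq2\sqrt n$.
\end{lemma}

We bound $e^{n\kl(q\|p)}$ by the value at $q$ of a random polynomial $L$ whose mean
is one at each fixed point. The fundamental theorem of calculus then removes the
random argument $q$, leaving only a first and a second moment to compute.

\begin{lemma}[One direction bounds the MMD]
\label{lem:mmd}
With probability at least $1-\delta_m$,
$\MMD_j(P_s^X,P_t^X)\leq\widehat d_j+b_j^\circ$ for every $j$.
\end{lemma}

The population MMD is attained in the nonrandom direction $\mu_t-\mu_s$. Sampling
error orthogonal to that direction can only increase $\widehat d_j$, so it never
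needs to be controlled. The direction is unknown, but it appears only in the proof.

The companion result of \citet[Proposition~2]{ariq2026} does involve
data-dependent directions. We prove it in Appendix~\ref{app:directional} for
completeness; Theorem~\ref{thm:main} does not use it.

\begin{proposition}[Direction-sensitive certificate]
\label{prop:directional}
There is an event of probability at least $1-\delta_\Delta-\delta_m$ on which all
eligible $(\rho,j)$ satisfy \eqref{eq:radial}, \eqref{eq:robust}, and
\begin{equation}
 D_{P_t}(\rho,h_0)\leq S_\rho^++\widehat\E_tg_{\rho,j}-\widehat\E_sg_{\rho,j}
 +B_{\rho,j}b_j+2a_{\rho,j}+\nu_\rho.
 \label{eq:directional}
\end{equation}
\end{proposition}

\section{Related Work and Limitations}
\label{sec:related}
Table~\ref{tab:compare} compares our argument with the original one when the
latter's inputs are written out. The decomposition~\eqref{eq:transfer} is that of
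\citet{ariq2026}, the change of measure~\eqref{eq:change} is the usual PAC-Bayes
step \citep{seeger2002,maurer2004}, and~\eqref{eq:hoeffding} is the lemma of
\citet{hoeffding1963} with its textbook proof.

\begin{table}[h]
\caption{Where the two proofs of Theorem~\ref{thm:main} differ.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{.15\linewidth}p{.44\linewidth}p{.31\linewidth}}
\toprule
Step & Original, with standard proofs of its inputs & This note\\
\midrule
Factor $2\sqrt n$ & Convex comparison with Bernoulli variables; Stirling's formula
with error terms; a Riemann-sum lemma; computation for $n\leq7$ &
AM--GM and one integral, for all $n$ at once\\[3pt]
MMD radius & Expected norm of the embedding error; McDiarmid's inequality, via a
Doob martingale and Hoeffding's lemma &
Hoeffding's lemma for one fixed function\\
\bottomrule
\end{tabular}
\end{table}

\citet{maurer2004} proved Lemma~\ref{lem:moment} for $n\geq8$, and the remaining
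cases were checked computationally \citep[Lemma~19]{germain2015}. Recent
treatments still go through Stirling's formula \citep{ishikawa2026,li2026}.
Bounding each term of the underlying binomial sum by one gives only $n+1$, while
exact rewritings of that sum use Abel's identities \citep{younsi2012}. Our
polynomial $L$ is the wealth of a constant betting strategy, which
\citet{jang2023} used to derive PAC-Bayes-kl bounds. Their result is also uniform
in time, but it controls $\max L$ through a regret bound of universal-portfolio
type \citep{cover1996}.

Bounding a maximized likelihood by its variation in the parameter, and then by
Fisher information, is a device found in \citet{gorecki2024}; see also
\citet{melo2026}. For Bernoulli samples it gives $1+\frac\pi2\sqrt n$, which
exceeds $2\sqrt n$ for $n\leq5$. We apply it directly to $L$, so that no Bernoulli
reduction is needed, and use a first-moment bound near the endpoints, which makes
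the total exactly $2\sqrt n$.

The function used in Lemma~\ref{lem:mmd} is the MMD witness of
\citet{gretton2012}. Evaluating an empirical supremum at the population optimizer
is a familiar step from the analysis of empirical risk minimization. Our
observation is that the radial certificate needs nothing more, despite its
uniformity over posteriors. The norm bound in Appendix~\ref{app:directional} is
known \citep[Proposition~A.1]{tolstikhin2017}; we obtain it by applying the
martingale method of \citet{hoeffding1963} and \citet{azuma1967} to an explicit
sequence.

The smaller radius $b_j^\circ$ is proved only for the radial certificate used
alone. The minimum of the radial and directional certificates is covered with
radius $b_j$. As in the original theorem, the user must justify
Assumption~\ref{ass:rkhs} and the budget $\nu_\rho$.

\section{Conclusion}
The radial paired certificate follows from two elementary estimates for bounded
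real random variables. Concentration of a whole mean embedding enters only when
the certificate uses the direction of the observed shift.

\appendix
\section*{Appendices}

\section{Radial Certification: Complete Proof}
\label{app:radial}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
If $p\in\{0,1\}$, then $q=p$ almost surely and the expectation is one. Otherwise
$\alpha_i=Z_i/p$ and $\beta_i=(1-Z_i)/(1-p)$ are nonnegative with mean one. Put
\[
 L(u)=\prod_{i=1}^n\bigl(u\alpha_i+(1-u)\beta_i\bigr),\qquad 0\leq u\leq1,
\]
so that $\E L(u)=1$. Apply weighted AM--GM to each factor below (with $0^0=1$),
and then integrate $L'$ from both endpoints to $q$:
\begin{equation}
 e^{n\kl(q\|p)}
 =\prod_{i=1}^n\Bigl(\frac qp\Bigr)^{Z_i}\Bigl(\frac{1-q}{1-p}\Bigr)^{1-Z_i}
 \leq L(q)\leq\frac{L(0)+L(1)}2+\frac12\int_0^1|L'(u)|\,du.
 \label{eq:ftc}
\end{equation}
Fix $0<u\leq1/2$. Then
\[
 L'(u)=L(u)\sum_{i=1}^n\sigma_i,\qquad
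 \sigma_i=\frac{\alpha_i-\beta_i}{u\alpha_i+(1-u)\beta_i},
\]
and $|\sigma_i|\leq1/u$, because the denominator is at least
$u(\alpha_i+\beta_i)>0$. Let $\E_u[\,\cdot\,]=\E[L(u)\,\cdot\,]$. Since $L(u)$ is a
product density, the $\sigma_i$ are independent under $\E_u$, and
\[
 \E_u\sigma_i=\E(\alpha_i-\beta_i)=0,\qquad
 \E_u|\sigma_i|=\E|\alpha_i-\beta_i|\leq2,\qquad
 \E_u\sigma_i^2\leq\frac{\E_u|\sigma_i|}u\leq\frac2u.
\]
The triangle inequality and Cauchy--Schwarz now give
\[
 \E|L'(u)|=\E_u\Bigl|\sum_i\sigma_i\Bigr|\leq\min\bigl\{2n,\sqrt{2n/u}\bigr\}.
\]
Exchanging $\alpha_i$ and $\beta_i$ gives the same bound for $\E|L'(1-u)|$. Taking
expectations in~\eqref{eq:ftc},
\[
 \E e^{n\kl(q\|p)}
 \leq1+\int_0^{1/(2n)}2n\,du+\int_{1/(2n)}^{1/2}\sqrt{2n/u}\,du
 =1+1+(2\sqrt n-2)=2\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mmd}]
Suppose a real variable $W$ stays within $\kappa$ of a constant. The function
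$\lambda\mapsto\log\E e^{\lambda(W-\E W)}$ and its derivative vanish at zero. Its
second derivative is the variance of $W$ under a reweighted law, hence at most
$\kappa^2$. Therefore
\begin{equation}
 \E e^{\lambda(W-\E W)}\leq e^{\lambda^2\kappa^2/2}.
 \label{eq:hoeffding}
\end{equation}
Multiply over $N$ independent copies and apply Markov's inequality with
$\lambda=\tau/(\kappa\sqrt N)$. Their average exceeds $\E W+\kappa\tau/\sqrt N$
with probability at most $e^{-\tau^2/2}=\delta_m/(2J)$.

Fix $j$. We may assume $\mu_t\ne\mu_s$. The function
$w=(\mu_t-\mu_s)/\|\mu_t-\mu_s\|$ is nonrandom and $|w|\leq\kappa_j$. Apply the
tail bound to $w$ on the source inputs and to $-w$ on the target inputs. Except
with probability $\delta_m/J$,
\[
 \|\mu_t-\mu_s\|=\E_tw-\E_sw
 \leq\widehat\E_tw-\widehat\E_sw+b_j^\circ
 =\langle w,\widehat\mu_t-\widehat\mu_s\rangle+b_j^\circ
 \leq\widehat d_j+b_j^\circ.
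\]
A union bound over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_h=\E_{P_s}z_h$, $p_\rho=\E_{h\sim\rho}p_h$, and $F(h)=n\kl(q_h\|p_h)$. By
Lemma~\ref{lem:moment}, Tonelli's theorem, and Markov's inequality,
\begin{equation}
 \E_{h\sim\pi}e^{F(h)}\leq2\sqrt n/\delta_\Delta
 \label{eq:event}
\end{equation}
with probability at least $1-\delta_\Delta$. Work on the intersection of this
event with that of Lemma~\ref{lem:mmd}. Neither event refers to $\rho$, and the
rest of the argument is deterministic.

If $\KL(\rho\|\pi)<\infty$, Jensen's inequality for the jointly convex function
$\kl$, and then for the logarithm, gives
\begin{equation}
 n\kl(q_\rho\|p_\rho)-\KL(\rho\|\pi)
 \leq\E_\rho\log\frac{e^F}{d\rho/d\pi}\leq\log\E_\pi e^F.
 \label{eq:change}
\end{equation}
Hence $\kl(q_\rho\|p_\rho)\leq C_\rho$, which also holds when
$\KL(\rho\|\pi)=\infty$. It follows that $D_{P_s}(\rho,h_0)=2p_\rho-1\leq S_\rho^+$.

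For an eligible $(\rho,j)$ and any law $Q$, Assumption~\ref{ass:rkhs} yields
\begin{align}
 D_Q(\rho,h_0)
 &=D_{P_s}(\rho,h_0)+(\E_{Q^X}-\E_s)f_\rho+\E_{Q^X}(f_{Q,\rho}-f_\rho)\notag\\
 &\leq S_\rho^++\langle g_{\rho,j},\mu_{Q^X}-\mu_s\rangle+2a_{\rho,j}
   +\E_{Q^X}|f_{Q,\rho}-f_\rho|.
 \label{eq:transfer}
\end{align}
The inner product is at most $B_{\rho,j}\MMD_j(P_s^X,Q^X)$. For $Q=P_t$, this MMD
is at most $\min\{2\kappa_j,\widehat d_j+b_j^\circ\}$ and the last term is at most
$\nu_\rho$. This proves~\eqref{eq:radial} with $b_j^\circ$, and hence with $b_j$.
For $Q\in\mathcal C^j_{\varepsilon,\eta}$, the MMD is at most $\varepsilon$. The
last term is then at most $2\eta$, since $|\ell_h^\Delta|\leq1$ implies
$|f_{Q,\rho}(x)-f_\rho(x)|\leq2\TV(Q(\cdot\mid x),p_s(\cdot\mid x))$. This
proves~\eqref{eq:robust}.
\end{proof}

\section{Directional Certification on a Common Event}
\label{app:directional}

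\begin{proof}[Proof of Proposition~\ref{prop:directional}]
Fix $j$ and one of the two input samples, say $X_1,\ldots,X_N$, with population
and empirical embeddings $\mu$ and $\widehat\mu$. Write $\kappa=\kappa_j$ and
$\phi_i=k_j(X_i,\cdot)$, and set
\[
 M_i=\Bigl(\Bigl\|\sum_{l\leq i}(\phi_l-\mu)\Bigr\|^2+(N-i)\kappa^2\Bigr)^{1/2},
 \qquad\text{so that}\qquad M_0=\kappa\sqrt N,\quad M_N=N\|\widehat\mu-\mu\|.
\]
Condition on $X_1,\ldots,X_{i-1}$. The vector $\phi_i-\mu$ has mean zero and
$\E\|\phi_i-\mu\|^2=\E\|\phi_i\|^2-\|\mu\|^2\leq\kappa^2$. Expanding the square
shows that $M_i^2$ has conditional mean at most $M_{i-1}^2$, so $M_i$ has
conditional mean at most $M_{i-1}$. Moreover, $M_i$ is a $1$-Lipschitz function of
$\phi_i$, and $\|\phi_i\|\leq\kappa$. Thus $M_i$ stays within $\kappa$ of that
function's value at zero, and~\eqref{eq:hoeffding} gives, for $\lambda\geq0$,
\[
 \E\bigl[e^{\lambda(M_i-M_{i-1})}\mid X_1,\ldots,X_{i-1}\bigr]
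 \leq e^{\lambda^2\kappa^2/2}.
\]
Iterating, $\E e^{\lambda(M_N-M_0)}\leq e^{N\lambda^2\kappa^2/2}$. Markov's
inequality with $\lambda=\tau/(\kappa\sqrt N)$ shows that
$\|\widehat\mu-\mu\|\leq\kappa(1+\tau)/\sqrt N$ except with probability
$\delta_m/(2J)$. By a union bound, with probability at least $1-\delta_m$,
\[
 \|(\mu_t-\mu_s)-(\widehat\mu_t-\widehat\mu_s)\|_{\cH_j}\leq b_j
 \qquad\text{for every }j.
\]
This one event implies both $\MMD_j(P_s^X,P_t^X)\leq\widehat d_j+b_j$ and
\[
 \langle g_{\rho,j},\mu_t-\mu_s\rangle
 \leq\widehat\E_tg_{\rho,j}-\widehat\E_sg_{\rho,j}+B_{\rho,j}b_j.
\]
Intersect it with~\eqref{eq:event}, the only event needed for~\eqref{eq:transfer}
and~\eqref{eq:robust}. Substituting these two bounds into~\eqref{eq:transfer} with
$Q=P_t$ gives~\eqref{eq:radial} and~\eqref{eq:directional}.
\end{proof}

\end{document}
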